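\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hY}{\widehat{Y}}

\title{The Exact Limits of Efficient Non-Discriminatory Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning, in polynomial time, a predictor that satisfies equalized odds and competes with the best non-discriminatory linear predictor in $d$ dimensions. We determine exactly what can be guaranteed by learners that may output any hypothesis and use any subquadratic number of examples. The characterization holds for general losses and expectation constraints, and is a second-moment relaxation of statistical sufficiency. It is attained from $O(d)$ examples by post hoc correction of one score, learned without knowledge of the loss or the constraints. Under a hypothesis on refuting random constraint satisfaction problems, no polynomial-time learner with $d^{2-\gamma}$ examples does better. For equalized odds we obtain the attainable error rates in closed form. Under the squared loss, efficiency costs a factor between $15/14$ and $3/2$ for binary targets, and can cost all predictive power for targets with three values.
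\end{abstract}

\section{Introduction}

A lender or an employer who must not discriminate faces a constrained learning problem. A target $Y$ is to be predicted from features $X\in\bR^d$ and a protected attribute $A$, and people with the same value of the target are to be treated alike in every group.

\begin{definition}[Equalized odds \cite{HPS}]\label{def:eo}
A predictor $\hY$, computed from $(X,A)$ and independent random bits, is \emph{non-discriminatory} if $\hY\perp A\mid Y$. It is \emph{$\alpha$-discriminatory} if, for every $y$ and every threshold $t$, the probabilities $\bP(\hY\le t\mid Y=y,A=a)$ differ by at most $\alpha$ between groups $a$.
\end{definition}

Woodworth, Gunasekar, Ohannessian and Srebro \cite{WGOS} began the learning theory of this constraint. They showed that correcting an unconstrained predictor post hoc can be far from optimal, and gave a sample-efficient but intractable alternative. They proved that it is hard to compete with the best linear predictor whose sign is non-discriminatory, and proposed replacing conditional independence by a condition on second moments. They closed by asking for computationally efficient procedures with provable guarantees. Most later procedures assume an oracle for agnostic learning \cite{ABDLW}, or enforce a surrogate constraint \cite{ZVGG,DOBSP} whose solutions can be very discriminatory \cite{LPL}.

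The question behind this work is the following. Suppose that an accurate non-discriminatory linear predictor exists. Exhaustive search matches it from $O(d)$ examples. \emph{How close can a learner come if it must be efficient both statistically and computationally?}

We answer this exactly, subject to an average-case complexity assumption, for all sample sizes from $O(d)$ to $d^{2-\gamma}$ and with no restriction on the learner's output. Second moments turn out to be the right relaxation, but the conditional independence to relax is a different one. If a score $S$ were \emph{sufficient} for a linear predictor $R$, then $R$ could be simulated from $S$, with the same loss and the same non-discrimination. What can be learned efficiently is a score that is sufficient for the first two moments of $R$, and nothing more can be guaranteed. Section~\ref{sec:main} states this as a formula that covers general losses and expectation constraints. It plays the role for improper learning against linear predictors that Raghavendra's theorem \cite{Rag} plays for constraint satisfaction.

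In Section~\ref{sec:upper} we learn one such score for all bounded linear predictors at once, from $O(d)$ examples. The property we need is a form of multicalibration \cite{HKRR}. It is known that multicalibrated scores can be post-processed for many losses \cite{GKRSW} and for fairness constraints \cite{HLRY,GGJKMR}. Our tests are unbounded quadratics, a family with order $d^2$ parameters, and the point is to handle them with linearly many examples and no assumption on the features.

In Section~\ref{sec:lower} we prove the matching lower bound. Daniely, Linial and Shalev-Shwartz \cite{DLS13,DLS14} introduced the use of random formulas against improper learners, and proved that efficiency raises the sample complexity of learning sparse halfspaces. Ben-David et al.\ \cite{BLSS} found the best guarantee for classification among convex surrogate losses. We know of no earlier result that finds the best guarantee of all efficient improper learners for general losses. One consequence is that the sub-optimality of post hoc correction found in \cite{WGOS} disappears among efficient learners: after the right first step, it has the best possible guarantee. This agrees with the empirical findings of \cite{CH}.

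In Section~\ref{sec:price} we evaluate the characterization for equalized odds. For binary decisions, non-discrimination has no computational cost of its own. For real-valued predictions it does, and the cost changes from a small constant factor to total failure when the target takes a third value.

\section{Second-Moment Sufficiency}\label{sec:main}

Throughout, $Y$ and $A$ take values in fixed finite sets $\cY$ and $\cA$. A \emph{linear predictor} is a vector $R=WX\in\bR^k$, with $k$ fixed. It is \emph{$B$-bounded} if $\|R\|_\infty\le B$ almost surely. We assume nothing about the norms of $X$ and $W$, and $X$ may include a constant and functions of $A$.

A learner is \emph{efficient} if it runs in polynomial time and uses $O(d^{2-\gamma})$ examples for some $\gamma>0$. It may output any randomized function of $(X,A)$ that can be evaluated in polynomial time. It \emph{guarantees} a property on a family of distributions if, on each of them, its output has the property with probability at least $4/5$. All parameters other than $d$ are constants, and the running time may also depend polynomially on the bit length of the examples.

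\begin{definition}[Second-moment sufficiency]\label{def:model}
A variable $S$ is \emph{second-moment sufficient} for $R$ if
\[
\E[R\mid S,A,Y]=\E[R\mid S,A]\qquad\text{and}\qquad \E[RR^T\mid S,A,Y]=\E[RR^T\mid S,A].
\]
A \emph{model} is a finitely supported law of $(R,S,Y,A)$ with this property, in which the probabilities and the values of $R$ are rational. As in \cite{HPS}, a predictor is \emph{derived} if it is a randomized function of $(S,A)$.
\end{definition}

A model involves no features and no dimension. It only describes how the information in $R$ might be hidden.

\begin{example}
Let there be one group. Given $Y=0$, let $R$ be uniform on $\{-1,1\}$. Given $Y=1$, let $R$ equal $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Then $R$ determines $Y$, and yet a constant $S$ is second-moment sufficient for $R$.
\end{example}

A \emph{learning problem} consists of a measure $F$ of the quality of the linear benchmark and a measure $H$ of the quality of the output:
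\[
F(R)=\max_j\E f_j(R,Y,A),\qquad H(\hY)=\max_j\E h_j(\hY,Y,A).
\]
Both maxima are over finitely many functions. The $f_j$ are continuous and grow at most quadratically in $R$. The output takes values in a finite set $\cO$, and the $h_j$ are arbitrary. Once the probabilities of the pairs $(y,a)$ are fixed, ``loss at most $\ell$ and $\alpha$-discriminatory'' is a condition of the form $H\le0$. Since $k$ is arbitrary and the $f_j$ need not be convex, the benchmark may also be a multiclass linear predictor or a network with a first layer of constant width. Define
\begin{equation}\label{eq:psi}
\Psi(c)=\sup_{\text{models with }F(R)\le c}\ \ \min_{\hY\text{ derived}}\ H(\hY).
\end{equation}

\begin{theorem}[Exact threshold]\label{thm:main}
Fix a learning problem, $c\in\bR$ and $\epsilon>0$. Let $\mathcal{P}_B$ be the family of distributions that have a $B$-bounded linear predictor with $F(R)\le c$.
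\begin{enumerate}
\item[\textbf{a)}] For every $B$, a polynomial-time learner with $O(d)$ examples guarantees $H(\hY)\le\Psi(c+\epsilon)+\epsilon$ on $\mathcal{P}_B$.
\item[\textbf{b)}] Suppose that some model has $F(R)\le c-\epsilon$. Under Assumption~\ref{as:csp} below, there is a $B$ for which no efficient learner guarantees $H(\hY)\le\Psi(c-\epsilon)-\epsilon$ on $\mathcal{P}_B$.
\end{enumerate}
\end{theorem}

The function $\Psi$ is monotone. Where it is finite, the two bounds therefore meet as $\epsilon\to0$, except at countably many values of $c$. Each half of Theorem~\ref{thm:main} follows from a statement that mentions no loss at all, and we give these in the next two sections.

\section{Learning a Second-Moment Sufficient Score}\label{sec:upper}

\subsection{Two step procedure}

Let $\E_n$ denote the average over a sample of size $n$, and append a constant coordinate to $X$. Fix a small $\eta>0$ with $1/\eta$ an integer. Let $\cS$ be a rational grid of probability vectors $s=(s_y)_{y\in\cY}$ that is $\eta$-dense in the $\ell_1$ norm. Our score is a randomized forecast $S\in\cS$ of the target, given by a kernel $\kappa(s\mid x,a)$.

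\subsection*{Step 1: Learning the score}

For each index $i=(s,a,y)$, define the residual matrix
\[
M_i(\kappa)=\E_n\Big[\kappa(s\mid X,A)\,\one(A=a)\,\big(\one(Y=y)-s_y\big)\,XX^T\Big].
\]
We test the residuals against the convex set $\cQ$ of all tuples $(Q_i)$ of symmetric matrices for which some matrix $Q$ satisfies
\begin{equation}\label{eq:tests}
-Q\preceq Q_i\preceq Q\quad\text{for all }i,\qquad \E_n[X^TQX]\le1 .
\end{equation}
Step 1 finds a kernel with
\begin{equation}\label{eq:step1}
\sum_i\langle M_i(\kappa),Q_i\rangle\le9\eta\qquad\text{for all }(Q_i)\in\cQ .
\end{equation}
It runs online gradient ascent over $\cQ$, answers each test with a kernel that does not look at the targets, and averages the answers. This use of the minimax theorem is standard in multicalibration \cite{GJNPR,HJZ}. Two further points give the linear sample size. The common matrix $Q$ in \eqref{eq:tests} controls the discretization error even though the tests are unbounded. Also, each answer is computed from a random sketch of the test that has constant rank, so it has only $O(d)$ parameters.

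\subsection*{Step 2: Post hoc correction}

Given $H$, minimize it over all predictors derived from $(S,A)$, under the empirical law of $(S,Y,A)$. This is a linear program whose size does not depend on $d$. The learning problem affects Step 1 only through the choice of $\eta$.

\subsection{Guarantees}

\begin{theorem}\label{thm:upper}
For all $B\ge1$ and $\epsilon,\delta\in(0,1)$, Step 1 can be run in polynomial time on $n=\mathrm{poly}(B/\epsilon)\,(d+\log(1/\delta))$ examples from any distribution, so that the following holds with probability $1-\delta$. The empirical and true laws of $(S,Y,A)$ are within $\epsilon$ in total variation, and for every $B$-bounded linear predictor $R$ there is a model $(R',S',Y',A')$ with $\|R'\|_\infty\le B$ such that
\begin{enumerate}
\item[\textbf{a)}] the laws of $(S',Y',A')$ and $(S,Y,A)$ are within $\epsilon$ in total variation, and
\item[\textbf{b)}] $(R',Y',A')$ and $(R,Y,A)$ can be coupled so that, with probability $1-\epsilon$, we have $(Y',A')=(Y,A)$ and $\|R'-R\|_\infty\le\epsilon$.
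\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first analyzes Step 1.

\begin{lemma}\label{lem:step1}
From $n=\mathrm{poly}(1/\eta)(d+\log(1/\delta))$ examples one can compute in polynomial time a rational-valued kernel $\kappa$ such that, with probability $1-\delta$, \eqref{eq:step1} holds and the empirical and true laws of $(S,Y,A)$ are within $\eta$ in total variation.
\end{lemma}

The second turns approximate second-moment sufficiency into the exact property.

\begin{lemma}\label{lem:repair}
Let $(R,S,Y,A)$ have a finitely supported rational law, with $S\in\cS$ and $\|R\|_\infty\le1$. Suppose that for some $\beta\le1$ and every monomial $\phi$ of degree at most two,
\begin{equation}\label{eq:approx}
\sum_{s,a,y}\Big|\E\big[\one(S=s,A=a)\big(\one(Y=y)-s_y\big)\phi(R)\big]\Big|\le\beta .
\end{equation}
Then this law is within $O(\sqrt\beta)$ in total variation of a model in which $\|R\|_\infty\le1$.
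\end{lemma}

We never claim that \eqref{eq:step1} generalizes to the population, which would require assumptions on the tails of $X$. The model is built from the sample, and only its two marginals need to generalize. The proofs are in Appendix~\ref{app:upper}.

\section{Computational Intractability Beyond Second Moments}\label{sec:lower}

Let $P:\{\pm1\}^K\to\{0,1\}$ be a predicate. A \emph{$P$-formula} on $N$ variables is a list of $m$ constraints, each of which applies $P$ to $K$ distinct, possibly negated variables. Its \emph{value} is the largest fraction of constraints that one assignment satisfies. In a \emph{random} formula the constraints are independent and uniform. A law on $\{\pm1\}^K$ is \emph{$3$-wise uniform} if every three coordinates are uniformly distributed.

\begin{assumption}\label{as:csp}
Fix a predicate $P$, a $3$-wise uniform law $\nu$, and $\delta,\gamma\in(0,1)$, and let $m=\lceil N^{2-\gamma}\rceil$. No randomized polynomial-time algorithm both accepts every $P$-formula of value at least $\E_\nu P-\delta$ with probability at least $3/4$, and rejects a random $P$-formula with probability at least $3/4$, for all large $N$.
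\end{assumption}

Barak, Kindler and Steurer \cite{BKS} proposed this kind of hypothesis for $m=O(N)$, and even for pairwise uniform laws. The linear-size version, read against randomized algorithms, is all that we need against learners with $O(d)$ examples. In the full range above, the corresponding lower bound is a theorem for the sum-of-squares hierarchy \cite{KMOW}. The exponent $2$ in the assumption cannot be increased \cite{AOW}.

\begin{definition}\label{def:realize}
A distribution \emph{$(\eta,B)$-realizes} a law $\mu$ on $\bR^k\times\cY\times\cA$ if it has a $B$-bounded linear predictor $R$ such that the law $\mu'$ of $(R,Y,A)$ satisfies $\int(1+\|r\|^2)\,d|\mu-\mu'|\le\eta$.
\end{definition}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:csp} holds. Fix a model, let $\mu$ be its law of $(R,Y,A)$, and fix a finite output set $\cO$ and $\eta>0$. Then there is a $B$ with the following property. For every efficient learner there is a distribution that $(\eta,B)$-realizes $\mu$ on which, with probability more than $1/5$, the law of $(\hY,Y,A)$ is within $\eta$ in total variation of that of a predictor derived in the model.
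\end{theorem}

Thus every way of hiding information that Definition~\ref{def:model} allows can be implemented. The reason is that a sum of many $3$-wise uniform bits obeys no central limit theorem. After scaling, it can have essentially any law with the right mean and variance. We encode the conditional law of $R$ given $(S,A,Y)$ in such sums, and let the features list the literals that are summed. A good assignment is then a linear predictor with the prescribed law. For a random formula, the features say nothing about $Y$ beyond $(S,A)$. The last step, from a learner to a distinguisher, follows \cite{DLS13}. Appendix~\ref{app:lower} contains the proof and the deduction of Theorem~\ref{thm:main}.

\section{The Price of Efficient Non-discrimination}\label{sec:price}

We now return to equalized odds. A \emph{benchmark} is a law $\mu$ of $(R,Y,A)$ in which $R$ is real-valued and square integrable, $R\perp A\mid Y$, and every pair $(y,a)$ has positive probability.

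\begin{definition}\label{def:attain}
A bound on the loss or on the error rates is \emph{attainable against $\mu$} if for every $\epsilon>0$ there is an $\eta>0$ with the following property. For every $B$, some efficient learner guarantees, on the distributions that $(\eta,B)$-realize $\mu$, an $\epsilon$-discriminatory predictor that meets the bound up to $\epsilon$.
\end{definition}

With unlimited time, the performance of $R$ or of any continuous bounded post-processing of $R$ would be attainable. In the two theorems below, the positive statements are unconditional and use $O(d)$ examples. The negative statements use Assumption~\ref{as:csp}.

\begin{theorem}[Error rates]\label{thm:rates}
Let $Y\in\{0,1\}$, let $\mu$ be a finitely supported rational benchmark, and let $e_0,e_1\ge0$ with $e_0+e_1\le1$. False positive rate at most $e_0$ together with false negative rate at most $e_1$ is attainable against $\mu$ if and only if some polynomial $q$ of degree at most two satisfies
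\begin{equation}\label{eq:rates}
\E_\mu\big[q(R)_+\mid Y=0\big]\le e_0\qquad\text{and}\qquad\E_\mu\big[(1-q(R))_+\mid Y=1\big]\le e_1 .
\end{equation}
The ``if'' direction holds for every benchmark.
\end{theorem}

Allowing every function $q$ in \eqref{eq:rates} gives the error rates available with unlimited time. The whole effect of efficiency is to restrict $q$ to quadratics. The ``only if'' direction also holds for learners that are allowed to discriminate. So for binary decisions, non-discrimination adds no computational cost.

Taking $q(r)=(1+r)/2$ shows that, with targets coded as $\pm1$, the hinge loss of the best non-discriminatory linear predictor is attainable by a $\pm1$-valued predictor. (If the resulting rates sum to more than one, a constant predictor suffices.) This does not conflict with the hardness result of \cite{WGOS}, where only the sign of the benchmark is non-discriminatory.

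The squared loss behaves differently. Without the constraint, least squares matches the best linear predictor. With it, no efficient learner does.

\begin{theorem}[Squared loss]\label{thm:squared}
Let $\cL^*=\E_\mu(R-Y)^2$.
\begin{enumerate}
\item[\textbf{a)}] If $Y$ is binary, squared loss $\frac32\cL^*$ is attainable against every benchmark, for any number of groups.
\item[\textbf{b)}] For every $\lambda<\frac{15}{14}$ there is a benchmark with binary $Y$ and $A$ against which squared loss $\lambda\cL^*$ is not attainable.
\item[\textbf{c)}] For every $\epsilon_0>0$ there is a benchmark with three-valued $Y$, binary $A$, $\mathrm{Var}(Y)\ge\frac29$ and $\cL^*\le\epsilon_0$, against which squared loss $\mathrm{Var}(Y)-\epsilon_0$ is not attainable.
\end{enumerate}
\end{theorem}

In part \textbf{c)}, a linear predictor is almost perfect and discriminates arbitrarily little, while an efficient learner cannot noticeably improve on a constant. After Theorems~\ref{thm:upper} and~\ref{thm:lower}, all of these statements reduce to calculations with finitely supported laws, which we carry out in Appendix~\ref{app:price}.

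\section{Conclusion}

We have characterized what an efficient learner can guarantee relative to a linear predictor, under general losses and constraints. The limit is second-moment sufficiency, and it is reached by post hoc correction of a single score.

Our lower bounds are conditional, and their benchmarks are non-discriminatory only up to an arbitrarily small constant. Some limit on the sample size is also necessary. Applied to all monomials of degree at most $j$, Step 1 uses $O(d^j)$ examples and controls $2j$ moments, which for fixed $B$ and large $j$ gives approximate sufficiency in the ordinary sense. We do not know whether $\Psi$ can be beaten with a polynomial whose degree is independent of $B$. We have also not determined the best factor in Theorem~\ref{thm:squared}, beyond placing it between $15/14$ and $3/2$.

\appendix

\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}

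In this appendix, constants and the degrees of polynomials depend only on $k$, $|\cY|$ and $|\cA|$. We write $J=|\cS||\cA||\cY|=\mathrm{poly}(1/\eta)$ for the number of indices $i$.

\subsection{Proof of Lemma~\ref{lem:step1}}

Orthogonalize the coordinates of $X$ on the sample, discard those that vanish, and rescale the others by powers of two. This gives $I\preceq\E_n[XX^T]\preceq4I$. The new coordinates are affine functions of the original features, and they span the same functions on the sample. Hence it suffices to prove \eqref{eq:step1} in the new coordinates.

\paragraph{Answering a test at one point.}
For every array $\tau\in[-1,1]^{\cS\times\cY}$ there is a law $\pi_\tau$ on $\cS$ with
\begin{equation}\label{eq:minimax}
\sum_s\pi_\tau(s)\sum_{y'}\big(\one(y=y')-s_{y'}\big)\tau_{s,y'}\le\eta\qquad\text{for every }y\in\cY .
\end{equation}
Indeed, if $y$ is drawn from a known law $p$, then any $s$ with $\|p-s\|_1\le\eta$ makes the expected payoff at most $\eta$. The minimax theorem gives \eqref{eq:minimax}. For rational $\tau$, we let $\pi_\tau$ be the solution returned by a fixed linear programming algorithm.

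\paragraph{Sketching a test.}
Let $(Q_i)$ and $Q$ satisfy \eqref{eq:tests}, and put $t_i(x)=x^TQ_ix$. The matrices $Q_i^\pm=(Q\pm Q_i)/2$ are positive semidefinite, with difference $Q_i$ and sum $Q$. Draw independent vectors $g^\pm_{i1},\dots,g^\pm_{il}\sim N(0,Q_i^\pm)$ and set
\[
\tilde t_i(x)=\frac1l\sum_{j=1}^l\Big(\langle g^+_{ij},x\rangle^2-\langle g^-_{ij},x\rangle^2\Big).
\]
The square of a centered Gaussian of variance $v$ has standard deviation $\sqrt2\,v$. So $\E|\tilde t_i(x)-t_i(x)|\le\sqrt{2/l}\;x^TQx$. Take $l=32J^2/\eta^2$. Summing over $i$ and applying Markov's inequality, we get
\begin{equation}\label{eq:sketch}
\E_n\|\tilde t(X)-t(X)\|_\infty\le\eta
\end{equation}
with probability at least $3/4$. The condition can be checked, so we redraw until it holds. Drawing the vectors to polynomially many bits of precision keeps the success probability above $1/2$.

\paragraph{Answering a test on the sample.}
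Let $u(x)=\|\tilde t(x)\|_\infty$. Let $\tau_i(x)$ be $\tilde t_i(x)/u(x)$ rounded down to a multiple of $\eta$, with $\tau_i(x)=0$ if $u(x)=0$. Define $\kappa(\cdot\mid x,a)$ to be $\pi_\tau$ for the array $\tau=(\tau_{(s,a,y)}(x))_{s,y}$.

We have $\|t(x)-u(x)\tau(x)\|_\infty\le\eta u(x)+\|t(x)-\tilde t(x)\|_\infty$, and the vector $(\one(y=y')-s_{y'})_{y'}$ has $\ell_1$ norm at most $2$. So \eqref{eq:minimax} gives
\[
\sum_i\langle M_i(\kappa),Q_i\rangle\le\E_n\Big[3\eta\,u(X)+2\|t(X)-\tilde t(X)\|_\infty\Big].
\]
By \eqref{eq:tests}, $\|t(x)\|_\infty\le x^TQx$. Together with \eqref{eq:sketch} this gives $\E_nu(X)\le1+\eta$. The right side above is therefore at most $8\eta$.

\paragraph{Averaging the answers.}
Run projected online gradient ascent over $\cQ$. In each round, answer the current test with the kernel $\kappa$ above, and use the linear payoff $\sum_i\langle M_i(\kappa),\cdot\rangle$. On $\cQ$ we have $\|Q_i\|_F\le\mathrm{tr}\,Q\le1$, and we always have $-4I\preceq M_i(\kappa)\preceq4I$. So the diameter and the gradients are polynomially bounded, and the average regret is at most $\eta$ after $\mathrm{poly}(d/\eta)$ rounds \cite{Zin}. Each projection is a bounded, strictly feasible semidefinite program, which can be solved to the necessary precision in polynomial time.

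Every round has payoff at most $8\eta$, and $M_i$ is linear in $\kappa$. Hence the average of the kernels satisfies \eqref{eq:step1}.

\paragraph{Generalization.}
Each answer is determined by $2Jl$ affine functions of the original features, that is, by $p=2Jl(d+1)$ real parameters. The class $\mathcal{K}$ of all kernels of this form does not depend on the sample. At a point $x$, the vector $\tau(x)$ is determined by the signs of
\[
\tilde t_i(x)-j\eta\,\tilde t_{i'}(x),\qquad j\in\mathbb{Z},\ |j|\le1/\eta .
\]
These are at most $3J^2/\eta$ polynomials of degree two in the parameters. By Warren's bound, $r\ge p$ polynomials of degree two in $p$ variables have at most $(16er/p)^p$ sign patterns (see \cite{GJ}). So for $n\ge p$, the class $\mathcal{K}$ has at most $(48eJ^2n/(\eta p))^p$ restrictions to any $n$ points.

By symmetrization, Massart's lemma and McDiarmid's inequality, with probability $1-\delta/2$ the empirical and true values of $\bP(S=s,A=a,Y=y)$ differ by
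\[
O\Bigg(\sqrt{\frac{p\log\big(48eJ^2n/(\eta p)\big)+\log(2J/\delta)}{n}}\Bigg),
\]
simultaneously for all $(s,a,y)$ and all kernels in $\mathcal{K}$. The same bound then holds for their averages. It is at most $\eta/J$ for $n=\mathrm{poly}(1/\eta)(d+\log(1/\delta))$. The remaining failure probability $\delta/2$ allows us to cap the number of redraws. \qed

\subsection{Proof of Lemma~\ref{lem:repair}}

Call the integrals of the monomials of degree at most two the \emph{moments} of a measure. These monomials are linearly independent on $G=\{-1,0,1\}^k$. So every rational vector $e$ is the moment vector of a rational signed measure on $G$ whose weights are at most $C\|e\|_1$ in absolute value, where $C$ is an integer constant. Let $\omega$ be the counting measure on $G$, and choose a rational $\theta\in[\sqrt\beta,2\sqrt\beta]$. We may assume $\beta>0$, since otherwise the law is already a model.

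Fix $(s,a)$. Let $\mu_y$ be the unnormalized law of $R$ on the event $\{S=s,A=a,Y=y\}$, and let $\bar\mu=\sum_y\mu_y$. Let $e_y$ be the moment vector of $\mu_y-s_y\bar\mu$, and let $\sigma_y$ be the corresponding signed measure on $G$. Put $\lambda=C\sum_y\|e_y\|_1/\theta$ and
\[
\mu'_y=\mu_y+\theta\bar\mu+\big[(s_y+\theta)\lambda\,\omega-\sigma_y\big].
\]
The measure in brackets is nonnegative by the choice of $\lambda$. The moments of $\mu'_y$ equal those of $(s_y+\theta)(\bar\mu+\lambda\omega)$, so after normalization they do not depend on $y$.

Do this for every $(s,a)$. By \eqref{eq:approx}, the total mass added is $O(\theta+\beta/\theta)=O(\sqrt\beta)$. Dividing by the new total mass gives the required model. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By rescaling, it suffices to treat $B=1$ with accuracy $\epsilon/B$. (If $B$ is irrational, first shrink $R$ slightly so that it has a rational bound below $B$.) Take $\kappa$ from Lemma~\ref{lem:step1}. Almost surely the sample lies in the support of $X$, so every $1$-bounded linear predictor $R$ is bounded by $1$ on the sample.

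Put $R_0=1$, and write $R_j=\langle w_j,X\rangle$ for $0\le j\le k$. For any $j,j'$ and any choice of signs, the matrices
\[
Q_i=\pm\tfrac12\big(w_jw_{j'}^T+w_{j'}w_j^T\big),\qquad Q=\tfrac12\big(w_jw_j^T+w_{j'}w_{j'}^T\big)
\]
satisfy \eqref{eq:tests}. So \eqref{eq:step1} implies \eqref{eq:approx} for the empirical law of $(R,S,Y,A)$, with $\beta=9\eta$.

Let $\widetilde R$ be $R$ with each coordinate rounded toward zero to a multiple of $\eta$. Each monomial changes by at most $2\eta$, so \eqref{eq:approx} holds for $\widetilde R$ with $\beta=13\eta$. By Lemma~\ref{lem:repair}, the empirical law of $(\widetilde R,S,Y,A)$ is within $O(\sqrt\eta)$ of a model.

Part \textbf{a)} now follows from Lemma~\ref{lem:step1}. For part \textbf{b)}, note that $(\widetilde R,Y,A)$ takes $\mathrm{poly}(1/\eta)$ values. Each value corresponds to an intersection of $2k$ halfspaces with an event $\{Y=y,A=a\}$, and these sets form a class of VC dimension $O(d)$. So with the stated sample size, the empirical and true laws of $(\widetilde R,Y,A)$ are within $\eta$, simultaneously for all $R$. It remains to take $\eta$ to be a small multiple of $(\epsilon/B)^2$ and to divide $\delta$ between the two events. \qed

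\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Replace $S$ by the pair $(S,A)$, so that $S$ determines $A$. Let $\bar r_s=\E[R\mid S=s]$.

\paragraph{Removing third moments.}
For a large integer $t$, let $\zeta$ be an independent variable that equals $1$ with probability $\frac t{t+1}$, equals $-t$ with probability $\frac1{t^2(t+1)}$, and is $0$ otherwise. Then $\E\zeta^2=1$ and $\E\zeta^3=0$. Replace $R$ by $\bar r_S+\zeta(R-\bar r_S)$.

Given $(S,Y)$, this keeps the mean and the covariance, and makes every third central moment zero. The law of $(S,Y,A)$ is unchanged. We have $\bP(\zeta\ne1)=\E[\zeta^2\one(\zeta\ne1)]=\frac1{t+1}$, so $\mu$ moves by $O(1/t)$ in the norm of Definition~\ref{def:realize}. Choose $t$ to make this at most $\eta/2$, and work with the new model.

\paragraph{Encoding $R$ by bits.}
Fix $s$. Applying Gram--Schmidt to the coordinates of $R-\bar r_s$, we can write
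\begin{equation}\label{eq:decode}
R=\bar r_s+\sum_{i=1}^{k_s}U_i\,b_{si}\qquad\text{on }\{S=s\},
\end{equation}
where the $b_{si}\in\bR^k$ are rational and the $U_i$ are rational linear functions of $R-\bar r_s$. The $U_i$ are centered and uncorrelated, have positive variances $K_{si}$, and have vanishing third moments, mixed ones included. By second-moment sufficiency, all of this holds conditionally on each value of $Y$, with the same $K_{si}$.

Multiplying $U_i$ by an integer $D$ multiplies $K_{si}$ by $D^2$. After rescaling $b_{si}$ accordingly, we may therefore assume that $K_{si}$ and all values of $U_i$ are even integers, and that $|U_i|\le K_{si}$.

A \emph{slot of type $(s,y)$} consists of $k_s$ blocks of $\pm1$ bits, of lengths $K_{s1},\dots,K_{sk_s}$. Its \emph{reading} is the vector \eqref{eq:decode}, with $U_i$ equal to the sum of block $i$. Let $B$ bound the $\ell_\infty$ norm of all possible readings. Define a law $\nu_{sy}$ on the slot as follows: draw $(U_i)_i$ from its law given $S=s,Y=y$, and then draw the bits uniformly subject to having these block sums. The reading then has the law of $R$ given $S=s,Y=y$.

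The law $\nu_{sy}$ is $3$-wise uniform. Given the block sums, the expectation of a product of at most three distinct bits is a fixed polynomial of degree at most three in the sums. The moments of the sums up to order three are the same as for uniformly random bits. So the product has the same expectation as it has for uniformly random bits.

\paragraph{The predicate.}
Fix a small $\delta>0$. The input of $P$ consists of $T$ slots, of which $T\cdot\bP(S=s,Y=y)$ have type $(s,y)$. (If there are no blocks at all, add unused uniform bits.) The predicate accepts when the empirical law of the pair (reading, type) over the slots is within $\delta$, in total variation, of the law of $(R,S,Y)$. Let $\nu$ be the product of the laws $\nu_{sy}$ over the slots. It is $3$-wise uniform. By the law of large numbers, $\E_\nu P\ge1-\delta$ for a suitable constant $T$. Note that $B$ does not depend on $\delta$ or $T$.

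\paragraph{The reduction.}
Given a $P$-formula with $N$ variables and $m$ constraints, make one example from each constraint. Choose one of its slots uniformly at random, and let $(s,y)$ be its type. The target is $y$, and the protected attribute is the one determined by $s$.

The feature vector has one indicator coordinate for each value of $S$, and one copy of $\bR^N$ for each pair $(s',i)$. We set the indicator of $s$ to one. For each $i\le k_s$, we put the signed incidence vector of the literals of block $i$ in the copy $(s,i)$. All other coordinates are zero. Thus $d=O(N)$. Let $\cD$ be the uniform distribution on the $m$ examples.

Suppose that some efficient learner, using $n=O(d^{2-\gamma})$ examples, violates the conclusion of the theorem. We may assume $\gamma<1$. Take $m=\lceil N^{2-\gamma/2}\rceil$, so that $n\le\eta m/4$ for large $N$. (If $n=O(d)$, a large constant multiple of $N$ suffices.) Run the learner on $n$ independent draws from $\cD$, and evaluate its output once on each of the $m$ examples.

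The laws of $(\hY,Y,A)$ for predictors derived in the model form a fixed polytope $\Pi$. Accept the formula if the empirical law of $(\hY,Y,A)$ is at total variation distance more than $\eta/2$ from $\Pi$. This takes polynomial time.

\paragraph{Formulas of high value are accepted.}
Suppose that the formula has value at least $\E_\nu P-\delta\ge1-2\delta$, attained by $z\in\{\pm1\}^N$. The sum of a block under $z$ is the inner product of $z$ with its incidence vector. So the reading of the chosen slot under $z$ is a linear function of the features, and it is $B$-bounded.

On average over the choice of slots, the joint law under $\cD$ of this linear predictor and the type is within $3\delta$ of the law of $(R,S,Y)$. The slots are chosen independently, so the distance is at most $4\delta$ with probability $1-o(1)$. Choose $\delta$ with $8\delta(1+kB^2)\le\eta/2$. Then $\cD$ $(\eta,B)$-realizes the original $\mu$.

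By our supposition, with probability at least $4/5$ the law of $(\hY,Y,A)$ under $\cD$ is at distance more than $\eta$ from $\Pi$. With probability $1-o(1)$, the empirical law is within $o(1)$ of it. So we accept with probability at least $4/5-o(1)$.

\paragraph{Random formulas are rejected.}
For a random formula, the $m$ examples are independent draws from one distribution $\cD_0$. Under $\cD_0$, the pair $(S,Y)$ has its law in the model. The literals in a slot are uniformly random, and the block lengths depend only on $s$. Hence $X\perp Y\mid S$ under $\cD_0$. It follows that for every predictor, the law of $(\hY,Y,A)$ under $\cD_0$ lies in $\Pi$.

Condition on the indices and values of the examples that the learner saw, and on its output. The other examples, at least $m-n$ of them, are still independent draws from $\cD_0$. So with probability $1-o(1)$, the empirical law is within $n/m+o(1)<\eta/2$ of $\Pi$, and we reject. This contradicts Assumption~\ref{as:csp}. \qed

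\subsection{Proof of Theorem~\ref{thm:main}}

For \textbf{a)}, apply Theorem~\ref{thm:upper} with a small accuracy $\epsilon'$ to a predictor with $F(R)\le c$. The $f_j$ are bounded and uniformly continuous on $[-B,B]^k$, so the resulting model has $F(R')\le c+\epsilon$. By \eqref{eq:psi}, it has a derived predictor with $H\le\Psi(c+\epsilon)$. For any fixed derived rule, the values of $H$ in the model, on the sample and on the population differ by $O(\epsilon')$. So Step 2 returns a predictor with $H\le\Psi(c+\epsilon)+O(\epsilon')$.

For \textbf{b)}, choose a model with $F(R)\le c-\epsilon$ in which every derived predictor has $H\ge\Psi(c-\epsilon)-\epsilon/2$. Apply Theorem~\ref{thm:lower} with a small $\eta$. The $f_j$ grow at most quadratically, so every distribution that $(\eta,B)$-realizes $\mu$ belongs to $\mathcal{P}_B$. On one of them, with probability more than $1/5$, the learner's output has $H\ge\Psi(c-\epsilon)-\epsilon/2-O(\eta)>\Psi(c-\epsilon)-\epsilon$. \qed

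\section{Deferred Proofs from Section~\ref{sec:price}}\label{app:price}

The negative statements all use the following consequence of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:transfer}
Suppose that Assumption~\ref{as:csp} holds, and take a model whose law of $(R,Y,A)$ is a benchmark $\mu$. A bound on the error rates that no derived classifier meets is not attainable against $\mu$, even if discrimination is allowed. If every non-discriminatory derived predictor has squared loss at least $\ell$, then no squared loss $\ell'<\ell$ is attainable against $\mu$.
\end{lemma}

\begin{proof}
Suppose that $\ell'$ is attainable. Clip the learner's predictions to the range of $Y$, and round them to a fixed finite grid so fine that the loss grows by at most $(\ell-\ell')/2$. This map is monotone, so it does not increase discrimination.

For each $\epsilon>0$, apply Theorem~\ref{thm:lower} with an $\eta\le\epsilon$ that is small enough for Definition~\ref{def:attain}. An event of probability at least $4/5$ meets every event of probability more than $1/5$. So there is a law of $(\hY,Y,A)$ that is $\epsilon$-discriminatory, has loss at most $(\ell+\ell')/2+\epsilon$, and is within $\epsilon$ of the polytope of derived laws. Let $\epsilon\to0$. By compactness, some non-discriminatory derived predictor has loss at most $(\ell+\ell')/2<\ell$, which is a contradiction. The same limit argument, without rounding or any condition on discrimination, proves the statement about error rates.
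\end{proof}

The positive statements use the next lemma. The \emph{rates} of a classifier are its false positive and false negative rates.

\begin{lemma}\label{lem:jensen}
Take a model with $Y\in\{0,1\}$, a group $a$, and a polynomial $q$ of degree at most two. Some derived classifier has rates in group $a$ at most
\[
\E[q(R)_+\mid Y=0,A=a]\qquad\text{and}\qquad\E[(1-q(R))_+\mid Y=1,A=a].
\]
Moreover, if $0\le p\le e$ coordinatewise and $e_0+e_1\le1$, then $e$ is a convex combination of $p$ and the rates $(1,0)$ and $(0,1)$ of the constant classifiers.
\end{lemma}

\begin{proof}
Let $\bar q=\E[q(R)\mid S,A]$, which equals $\E[q(R)\mid S,A,Y]$ by second-moment sufficiency. Predict $1$ with probability $\bar q$ clipped to $[0,1]$. The probability of predicting $1$ is at most $\bar q_+$, and that of predicting $0$ is at most $(1-\bar q)_+$. Jensen's inequality, conditionally on $(S,A,Y)$, gives the first claim.

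The second claim is the observation behind Lemma~4 of \cite{WGOS}. The point $e$ lies in the triangle with vertices $p$, $(p_0,1-p_0)$ and $(1-p_1,p_1)$, and the last two vertices lie between $(1,0)$ and $(0,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\paragraph{The condition is sufficient.}
Suppose that \eqref{eq:rates} holds and that the distribution $(\eta,B)$-realizes $\mu$. Here constants depend on $\mu$ and $q$ but not on $B$. The functions $q_+$ and $(1-q)_+$ grow at most quadratically. So the realizing predictor satisfies \eqref{eq:rates} within each group, up to $O(\eta)$. If we apply Theorem~\ref{thm:upper} with a small enough accuracy, the same is true in the resulting model.

By Lemma~\ref{lem:jensen}, each group has a derived classifier with rates $p\le e+O(\eta)$. Write $e$ as a convex combination of $\min(p,e)$, $(1,0)$ and $(0,1)$, and mix this classifier with the constant classifiers using the same weights. Every group now has rates within $O(\eta)$ of $e$. The same holds for this rule on the sample and on the population. Step 2 therefore finds a classifier whose rates in every group are within $O(\eta)$ of $e$, and such a classifier is $O(\eta)$-discriminatory.

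\paragraph{The condition is necessary.}
Let $\mu_y$ be the law of $R$ given $Y=y$. The set of $e\in\bR^2$ for which \eqref{eq:rates} is solvable is a projection of a polyhedron. It is therefore closed and convex. It is also upward closed and contained in the nonnegative quadrant. If $e$ is outside it, there are positive rationals $\lambda_0,\lambda_1$ with
\[
\lambda_0e_0+\lambda_1e_1<v:=\min_q\Big[\lambda_0\int q_+\,d\mu_0+\lambda_1\int(1-q)_+\,d\mu_1\Big].
\]
The expression in brackets is the maximum of $\int q\,d\sigma_0+\int(1-q)\,d\sigma_1$ over measures $0\le\sigma_y\le\lambda_y\mu_y$. By linear programming duality, there are rational such measures that agree on all quadratics and have common mass $v$. (This is a form of the duality between the hinge loss and hardcore measures; see \cite{GPT}.)

In every group, given $Y=y$ and $R=r$, set $S=*$ with probability $\sigma_y(r)/(\lambda_y\mu_y(r))$, and set $S=r$ otherwise. Given $S=*$ and $Y=y$, the law of $R$ is $\sigma_y/v$. Given any other value of $S$, the variable $R$ is constant. So this is a model.

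We have $\lambda_y\bP(S=*\mid Y=y,A=a)=v$ for both values of $y$. Whatever a derived classifier does on $S=*$, its rates $p$ in each group thus satisfy $\lambda_0p_0+\lambda_1p_1\ge v$. It cannot have $p\le e$ in any group, and Lemma~\ref{lem:transfer} applies. \qed

\subsection{Proof of Theorem~\ref{thm:squared}}

Ratios of squared losses do not change under an affine recoding of $Y$ and $R$. We use $Y\in\{0,1\}$ in part \textbf{a)} and $Y\in\{\pm1\}$ in part \textbf{b)}.

\paragraph{Part a).}
Take the model given by Theorem~\ref{thm:upper}, as in the previous proof, and let $\pi_y=\bP(Y=y)$ in it. Let $\mathcal{R}_a$ be the polygon of rates of derived classifiers in group $a$, and let $\mathcal{R}=\bigcap_a\mathcal{R}_a$. This polygon contains $(0,1)$ and $(1,0)$, and is symmetric about $(\frac12,\frac12)$. Write the edges of its lower boundary as vectors $(u_j,-v_j)$. A variable $S^\circ$ with $\bP(S^\circ=j\mid Y=0)=u_j$ and $\bP(S^\circ=j\mid Y=1)=v_j$ has exactly $\mathcal{R}$ as its polygon of rates.

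Blackwell's theorem for two hypotheses \cite{Bla} says that one experiment can be simulated from another whenever its region of rates is contained in that of the other. So $S^\circ$ can be derived in every group, and it is then non-discriminatory. Predict $p=\bP(Y=1\mid S^\circ)$. Since $p(1-p)=2\int_0^1\min\{t(1-p),(1-t)p\}\,dt$, the squared loss of this predictor is
\[
2\int_0^1\min_{e\in\mathcal{R}}\big[t\pi_0e_0+(1-t)\pi_1e_1\big]\,dt .
\]

Apply Lemma~\ref{lem:jensen} with $q(r)=2r-t$, and let $e(t)$ be the coordinatewise maximum over the groups of the resulting bounds. If $e_0(t)+e_1(t)\le1$, then $e(t)\in\mathcal{R}$. Otherwise one of the constant classifiers costs no more than $e(t)$ does. In both cases, the minimum is at most $t\pi_0e_0(t)+(1-t)\pi_1e_1(t)$. Because $R\perp A\mid Y$ under $\mu$, the loss is at most
\[
\E_\mu\big[\one(Y=0)\,\psi(R)+\one(Y=1)\,\psi(1-R)\big]+O(\eta),\qquad\text{where }\psi(r)=2\int_0^1t\,(2r-t)_+\,dt .
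\]
The function $\psi(r)$ equals $0$ for $r\le0$, equals $\frac83r^3$ for $0\le r\le\frac12$, and equals $2r-\frac23$ for $r\ge\frac12$. In each case $\psi(r)\le\frac32r^2$. So the loss is at most $\frac32\cL^*+O(\eta)$.

Finally, round $p$ to a grid of spacing $\eta$. On the sample and on the population, the resulting rule is $O(\eta)$-discriminatory and has loss at most $\frac32\cL^*+O(\eta)$. Step 2, minimizing the loss subject to this bound on discrimination, finds a rule with the same guarantees.

\paragraph{Part b).}
Fix a rational $g\in(\frac12,1)$, and define $w\in(0,1)$ by $w/4=(1-w)g(1-g)/2$. Let $R$ be symmetric, with $|R|=\frac12$ with probability $w$ and $|R|=g$ otherwise. Let $\E[Y\mid R]=R$, and let $A$ be an independent uniform bit. Then
\[
\cL^*=1-\E R^2=w\Big(\frac34+\frac{1+g}{2g}\Big).
\]
In group $0$, let $S=R$. In group $1$, let $S=R$ if $YR=g$, and $S=*$ otherwise. By symmetry, $YR$ is independent of $Y$. Moreover,
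\[
\E[YR\,\one(YR\ne g)]=\frac w4-(1-w)\frac{g(1-g)}2=0 .
\]
So given $S=*$ and either value of $Y$, the variable $R$ has mean zero and the same second moment. This is therefore a model.

Let $\hY$ be derived and non-discriminatory, and put $p=\E[Y\mid\hY]$. The pair $(\hY,Y)$ has the same law in both groups, so we may compute in either one. In group $1$, the value $S=*$ says nothing about $Y$, and hence
\[
\E|p|\le\bP(YR=g)=(1-w)\frac{1+g}2=\E|R|-\frac w2\Big(1-\frac1{2g}\Big).
\]
In group $0$ we have $p=\E[R\mid\hY]$. So $|p|\le g$ and $\E(|p|-\frac12)_+\le\E(|R|-\frac12)_+$.

For $|x|\le g$ we have $x^2\le\frac12|x|+g(|x|-\frac12)_+$, with equality at the values of $R$. Combining these bounds gives $\E p^2\le\E R^2-\frac w4(1-\frac1{2g})$. The squared loss of $\hY$ is therefore at least
\[
1-\E p^2\ge\cL^*+\frac w4\Big(1-\frac1{2g}\Big).
\]
As $g\to1$, the ratio of the right side to $\cL^*$ tends to $1+\frac{1/8}{7/4}=\frac{15}{14}$. Lemma~\ref{lem:transfer} completes the proof.

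\paragraph{Part c).}
Fix a small rational $\tau>0$. Let $Y$ be uniform on $\{0,1,1+\tau\}$, so that $\mathrm{Var}(Y)\ge\frac29$, and let $A$ be an independent uniform bit. Put
\[
\Delta=\tau^2,\qquad\Delta'=\tau^3,\qquad T=\frac{\Delta(1-\Delta)}{\Delta'(1-\Delta')}=\Theta(1/\tau).
\]
Let $\rho$ be the centered law on $\{-1,T\}$, which has variance $T$ and gives $T$ probability $\frac1{T+1}$. Let $\rho'$ be uniform on $\{-T,T\}$. Independently of $(Y,A)$, draw $\xi$ from $\rho$ with probability $\Delta$, draw it from $\rho'$ with probability $\Delta'$, and set $\xi=0$ otherwise. Let $R=0$ if $Y=0$, and $R=1+\xi$ otherwise. Then $R$ is non-discriminatory, and $\cL^*=O(\Delta T+\Delta'T^2+\tau^2)=O(\tau)$.

In group $0$, let $S=R$. In group $1$, let $S=R$ in three cases: when $Y=0$, when $Y=1$ and $\xi$ was drawn from $\rho$, and when $Y=1+\tau$ and $\xi$ was drawn from $\rho'$. In all other cases let $S=*$. Given $S=*$, the variable $R$ has mean $1$ under both possible targets. Its variances under them are $\Delta'T^2/(1-\Delta)$ and $\Delta T/(1-\Delta')$, which are equal by the choice of $T$. So this is a model.

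Let $\hY$ be derived and non-discriminatory. We may clip it to $[0,2]$. In group $0$, the law of $S$ is the same for $Y=1$ and for $Y=1+\tau$, and hence so is the law of $\hY$. By non-discrimination, this is also true of $\hY$ in group $1$. Let $\Lambda_s$ be the law of $\hY$ given $S=s$ in group $1$. With error terms measured in total variation, we obtain
\[
(1-\Delta)\Lambda_*+\Delta\Lambda_0+O(\Delta/T)=\Lambda_*+O(\Delta').
\]
Dividing by $\Delta$ gives $\Lambda_0=\Lambda_*+O(\tau)$. So for all three targets, the conditional law of $\hY$ is within $O(\tau)$ of $\Lambda_*$. This holds in group $1$, and hence in both groups. The law of $(\hY,Y)$ is thus within $O(\tau)$ of a product law, and the squared loss is at least $\mathrm{Var}(Y)-O(\tau)$. Taking $\tau$ small and applying Lemma~\ref{lem:transfer} completes the proof. \qed

\end{document}
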